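\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,algpseudocode}

\newcommand{\mc}{\mathcal}
\newcommand{\1}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf The price of locality in displacement minimization\\ for opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the min-max model of Damonte, Como, and Fagnani, a defender protects the sources of a nonnegative linear opinion dynamics against an attacker who maximizes the equilibrium displacement.
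Unless the budget is large, the optimal protection depends on the entire network.
We ask how much more must be spent to guarantee a prescribed displacement level if each source chooses its protection from data fewer than $r$ hops away, two sources being adjacent when they influence a common agent.
We prove that the worst-case relative increase of the total budget is exactly $1/8$ for $r=1$ and lies between $1/(16r^2)$ and $4/r^2$ for every $r$.
The upper bound is independent of the size, the degrees, and the weights of the network, and comes from an explicit protocol that uses $r$ matrix-vector products.
No deterministic centralized algorithm with $r$ such products achieves a better order.
For Friedkin-Johnsen dynamics with susceptibilities bounded away from one and with bounded centralities and baseline protections, the order $r^{-2}$ is also tight when hops are counted in the social graph.
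\end{abstract}

\section{Introduction}
The protection of a social network against manipulation is seldom in the hands of someone who sees the whole network.
An attack, on the other hand, can be coordinated across all of it.
It is thus natural to ask whether decisions based on local information can give a global guarantee at a reasonable cost.

We study this question in the model of Damonte, Como, and Fagnani \cite{DCF}, which builds on \cite{GKT}.
A defender distributes a budget among the exogenous sources of a linear opinion dynamics, subject to a lower bound for each source, and an attacker then chooses the inputs that displace the equilibrium most.
The solution found in \cite{DCF} has two regimes.
When the budget is high, each source is protected in proportion to its degree in a weighted graph $\mc H$ on the sources, so the optimal rule is local.
When the budget is low, the optimum is obtained from a recursion on the set of protected sources, each step of which involves a resolvent of the whole network.
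The recent work \cite{CDCF} extends this analysis to weighted costs and more general quadratic objectives, again with a global recursion.
Neither work considers how much is lost without global information.

The value of information in constrained optimization was studied in \cite{PY} and, as a function of the radius of sight, in \cite{KMW}.
The known answers typically depend on the network.
For covering linear programs, the radius needed for a constant approximation ratio grows with the degrees \cite{KMW}.
Max-min linear programs have no local approximation scheme even when degrees are bounded \cite{FKMS}.
Locality has been established for network flow problems under spectral conditions \cite{RT}, and local algorithms for semidefinite programs have been analyzed on sparse random graphs \cite{FM}.

Our main contribution is to determine the price of locality for the problem of \cite{DCF}, up to an absolute constant.
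Given a tolerated displacement, we construct an $r$-round protocol on $\mc H$ that always meets the tolerance and whose total budget is at most $1+4/r^2$ times the optimal one, on every network.
Its output is also within relative $\ell_1$ distance $3/r$ of the optimal protection vector.
We prove that the order $r^{-2}$ cannot be improved by local rules with unlimited messages and computation, nor by deterministic centralized algorithms that access the network through $r$ matrix-vector products.
In the Friedkin-Johnsen model \cite{FJ} the graph $\mc H$ is usually complete, and distance should be measured in the social graph instead.
For this distance we prove the same tight order, assuming that susceptibilities are bounded away from one and that centralities and baseline protections are bounded.

Closely related allocation problems arise in the control of epidemics and of positive systems.
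They have been solved by geometric programming \cite{PZEJP}, by distributed iterations \cite{EJPP} and, in the absence of lower bounds, by matrix balancing \cite{OBM}.
Fast centralized algorithms are known for matrix balancing and scaling \cite{CMTV,ALOW} and for semidefinite programs with diagonal constraints \cite{LP}.
We are not aware of an earlier approximation scheme for the present problem whose number of rounds depends on the accuracy alone.
Our protocol follows the interpretation of Nesterov's method \cite{Nes} as a game between two online learners \cite{WA}, and uses adaptive regularization \cite{McM}.
Standard acceleration results do not apply, because the dual objective has unbounded curvature.
The new ingredient is an update, written in square-root coordinates, whose error is weighted by the optimal protection rather than by this curvature.
The lower bounds use indistinguishability on a path, as is usual in distributed optimization \cite{SBBLM}, and a resisting oracle \cite{NY}, adapted here to preserve nonnegativity.

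Section \ref{sec:model} states the problem and Section \ref{sec:results} the results.
Section \ref{sec:examples} presents the two networks that give the lower bounds for local rules.
The remaining proofs are in the appendix.

\medskip\noindent
\textbf{Notation:} We write $M'$ for the transpose of $M$, $[x]$ for the diagonal matrix with diagonal $x$, $\1$ for the all-one vector, and $e_i$ for the coordinate vectors.
The symbol $\preceq$ denotes the positive semidefinite order, while $\le$ and the word nonnegative refer to entries.
Products, quotients, powers, and maxima of vectors are entrywise, as are $x_+=\max(x,0)$ and $\clip(x)=\min(x_+,1)$.

\section{Model and problem statement}\label{sec:model}
As in \cite{DCF}, the opinions of $n$ agents are driven by $m$ sources according to
$$x(t+1)=Ax(t)+Bu .$$
The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
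The matrices $A$ and $B\neq0$ are nonnegative, and $A$ has spectral radius $\rho(A)<1$.
\end{assumption}

The equilibrium is $x=Mu$ with $M=(I-A)^{-1}B$, and its displacement is $\|x\|^2=u'Hu$ with $H=M'M$.
The matrix $H$ is nonnegative and positive semidefinite.
It is the weight matrix of a graph $\mc H$ in which two sources are adjacent when some agent is influenced by both.
The centrality introduced in \cite{DCF} is $\pi=H\1/\1'H\1$.
We do not require $\mc H$ to be connected.

Given a positive protection vector $\nu$, the attacker can apply any input $u=[\nu]^{-1/2}\omega$ with $\|\omega\|\le1$.
The worst-case displacement is therefore
$$\phi(\nu)=\rho\big([\nu]^{-1/2}H[\nu]^{-1/2}\big).$$
The defender must respect a positive baseline $d$.
For a budget $c\ge\1'd$, the problem of \cite{DCF} is
\begin{equation}\label{budget}
\phi^*(c)=\min\{\phi(\nu):\ \nu\ge d,\ \1'\nu\le c\}.
\end{equation}
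A source cannot check a global budget constraint, so we parametrize the same family of solutions by a tolerance $\tau>0$ known to all sources.
We call $\nu$ \emph{safe} if $\nu\ge d$ and $\phi(\nu)\le\tau$.
The least budget of a safe vector is
\begin{equation}\label{cost}
C=\min\{\1'\nu:\ \nu\ge d,\ H\preceq\tau[\nu]\}.
\end{equation}
We denote a minimizer by $\nu^*$.
When $\tau=\phi^*(c)$, we have $C\le c$, so $\nu^*$ also solves \eqref{budget}.
Replacing $(\nu,d)$ by $(\tau\nu,\tau d)$, \emph{we assume that $\tau=1$ unless stated otherwise}.
In particular, $C\ge\1'H\1$.

The \emph{data} of source $i$ are $d_i$ and the $i$-th row of $H$.
For an integer $r\ge1$, an \emph{$r$-local rule} assigns a safe vector $\nu$ to every instance, in such a way that $\nu_i$ depends only on the data of the sources at distance less than $r$ from $i$ in $\mc H$.
There is no restriction on computation, and the labels of the sources may be used.
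The \emph{price of locality} is
$$\Gamma_r=\inf_{r\text{-local rules}}\ \sup_{\text{instances}}\ \frac{\1'\nu}{C},$$
where the supremum is over networks of all sizes and all baselines.
As in \eqref{budget}, budgets include the baseline $\1'd$.

\subsection{Example (Friedkin-Johnsen dynamics)}\label{sec:FJ}
Here $m=n$, $A=[\lambda]P$, and $B=I-[\lambda]$, where $P$ is a stochastic matrix and $\lambda_i\in[0,1)$ is the susceptibility of agent $i$.
Since $M\1=\1$, we have $\1'H\1=n$ and $H\1=n\pi$.

The \emph{social graph} joins $i$ and $j$ when $P_{ij}+P_{ji}>0$.
We call a rule \emph{socially $r$-local} if its output is safe and $\nu_i$ depends only on $d_j$, $\lambda_j$, and the $j$-th row and column of $P$, for the agents $j$ at distance less than $r$ from $i$ in the social graph.
We study such rules on the class $\mc F(\bar\lambda,K)$ of instances with arbitrary tolerance $\tau$ and with
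$$\lambda_i\le\bar\lambda,\qquad n\pi_i\le K,\qquad 1\le d_i\le K\qquad\text{for all }i .$$
The examples in \cite{DCF} have $d=\1$, a common susceptibility, and $P$ equal to the random walk matrix of an undirected graph.
In that case the degree vector $\delta$ satisfies $n\pi=M'\1\le M'\delta=\delta$, so one can take for $K$ the maximum degree.

\section{Main results}\label{sec:results}
The simplest local rule takes the high budget solution $H\1$ and raises it to the baseline where necessary:
$$w=\max(d,H\1).$$
We begin with three facts. The first is the classical Schur test.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $G$ is symmetric and nonnegative and $u$ is a positive vector, then $G\preceq[(Gu)/u]$.
\item[(ii)] $\nu^*\le w$.
\item[(iii)] Every safe $\nu$ satisfies $\sum_i(\nu_i-\nu_i^*)^2/\nu_i\le\1'\nu-C$. In particular, $\nu^*$ is unique.
\end{enumerate}
\end{lemma}

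\begin{proposition}\label{prop:98}
The vector $w$ is safe and $\1'w\le\frac98\,C$.
\end{proposition}
\begin{proof}
Safety follows from Lemma \ref{lem:basic}(i) with $u=\1$.
Let $D=[\nu^*]-H$, so that $0\preceq D\preceq[\nu^*]$, and let $\chi$ be the indicator vector of $\{i:(H\1)_i>\nu_i^*\}$.
Since $w\le\max(\nu^*,H\1)$, we have $\1'w-C\le-\chi'D\1$.
The entries of $\1-2\chi$ are $\pm1$, hence
$$0\le(\1+2\chi)'D(\1+2\chi)=(\1-2\chi)'D(\1-2\chi)+8\chi'D\1\le C+8\chi'D\1 .$$
Thus $-\chi'D\1\le C/8$.
\end{proof}

By Lemma \ref{lem:basic}(i), every positive trial attack $u$ gives a vector $\ell=(Hu)/u$ with $H\preceq[\ell]$.
The protocol in Figure \ref{fig:protocol} averages $r$ such vectors with weights $p_t/T_r$, where
$$p_t=t(t+1),\qquad T_r=\sum_{t=1}^rp_t=\frac{r(r+1)(r+2)}3 .$$

\begin{figure}[ht]
\begin{algorithmic}[1]
\State $S_0=0$, \ $v_0=Q_0=\frac12\1$, \ $y_0=Q_0^{1/2}$
\For{$t=1,\dots,r$}
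\State $u_t=(y_{t-1}^2+p_tv_{t-1})^{1/2}$
\State $\ell_t=(Hu_t)/u_t$ \Comment{the only communication}
\State $S_t=S_{t-1}+p_t(\ell_t-d)$
\State solve $v_t=\clip\Big(\frac12\1+\dfrac{2S_t\,(Q_{t-1}+p_tv_t)}{p_{t+1}^2\,w}\Big)$
\State $Q_t=Q_{t-1}+p_tv_t$
\State $y_t=u_t+p_t(v_t-v_{t-1})/(2u_t)$
\EndFor
\State \Return $\nu^{(r)}=d+(S_r)_+/T_r$
\end{algorithmic}
\caption{The local protocol. The variables $S_t,v_t,Q_t,y_t,u_t,\ell_t$ are vectors, and source $i$ stores their $i$-th entries.}
\label{fig:protocol}
\end{figure}

Since $u_1$ is constant, $\ell_1=H\1$, so $w$ is available when it is first needed.
Line 6 is a separate scalar equation for each source.
With $\alpha=2S_t/(p_{t+1}^2w)$, it is solved by $v_t=1$ where $\alpha(Q_{t-1}+p_t)\ge\frac12$, and by $v_t=(\frac12+\alpha Q_{t-1})_+/(1-\alpha p_t)$ elsewhere.
A round thus takes one product with $H$ and a constant number of operations per source.

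Informally, $S_t$ records how far each source has been loaded beyond its baseline.
Sources with spare baseline protection lower their share of the next trial attacks, which moves load from their neighbors onto them.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:main} hold and let $d$ be positive.
For every $r\ge1$, the protocol is an $r$-local rule, and its output satisfies
$$\1'\nu^{(r)}\le\Big(1+\frac4{r^2}\Big)C,\qquad \|\nu^{(r)}-\nu^*\|_1\le\frac3r\,\|\nu^*\|_1 .$$
\end{theorem}

The protocol does not use labels.
Hence two networks with the same empirical distribution of weighted $r$-neighborhoods, baselines included, have optimal budgets per source within a factor $1+4/r^2$ of each other.

A local rescaling converts the result to the fixed budget problem \eqref{budget}.

\begin{corollary}\label{cor:budget}
Let $c>\1'd$, $\mu=c/(c-\1'd)$, and $\varepsilon=4/r^2$.
Run the protocol with a tolerance $\tau\ge\phi^*(c)$, and put $\nu=d+(\nu^{(r)}-d)/(1+\mu\varepsilon)$.
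Then $\nu\ge d$, $\1'\nu\le c$, and $\phi(\nu)\le(1+\mu\varepsilon)\tau$.
\end{corollary}
\begin{proof}
Since $C\le c$, we have $\1'(\nu^{(r)}-d)\le(1+\varepsilon)c-\1'd=(1+\mu\varepsilon)(c-\1'd)$, which gives $\1'\nu\le c$.
The bound on $\phi$ follows from $\nu\ge\nu^{(r)}/(1+\mu\varepsilon)$.
\end{proof}

The proof uses only the inequality $\1'\nu^{(r)}\le(1+\varepsilon)c$, which a coordinator can test by collecting one sum.
A suitable $\tau$ can therefore be found by bisection.

The next result shows that the order $r^{-2}$ is optimal in two different senses.

\begin{theorem}\label{thm:lower}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] The price of locality satisfies $\Gamma_1=9/8$ and
$$1+\frac1{8r(2r-1)}\le\Gamma_r\le1+\frac4{r^2}.$$
The lower bound holds even if every source knows the whole matrix $H$.
\item[(ii)] Consider a deterministic algorithm that knows $d$, obtains the products $Hq_1,\dots,Hq_r$ for adaptively chosen vectors $q_t\in\R^m$, and returns a safe vector $\nu$ on every instance.
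The supremum of $\1'\nu/C$ over all instances is at least $1+\frac1{8(r+1)(2r+1)}$.
\end{enumerate}
\end{theorem}

In the Friedkin-Johnsen model, a single product with $H$ already involves arbitrarily distant agents.
Truncating each product loses a logarithmic factor (see Remark \ref{rem:log}).
We avoid this loss by processing the influence that travels along longer walks with a proportionally longer delay.

\begin{theorem}\label{thm:FJ}
Let $\frac12\le\bar\lambda<1$, $K\ge3$, and $r\ge2$.
\begin{enumerate}
\item[(i)] Every socially $r$-local rule on $\mc F(\bar\lambda,K)$ has $\1'\nu\ge\big(1+\frac1{18r^2}\big)C$ on some instance.
\item[(ii)] There is a socially $r$-local rule on $\mc F(\bar\lambda,K)$ with $\1'\nu\le(1+\kappa/r^2)C$ on every instance, where $\kappa$ depends only on $\bar\lambda$ and $K$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:log}
If every agent is told its own value $n\pi_i$, the bounds involving $K$ can be dropped at a logarithmic cost.
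Let $M_J=\sum_{a<J}A^aB$ and $E=H-M_J'M_J$.
The matrix $E$ is symmetric and nonnegative, and $M_J\1\ge(1-\bar\lambda^J)\1$ gives $\1'E\1\le2\bar\lambda^Jn\le2\bar\lambda^JC$.
Run the protocol on $M_J'M_J$, whose optimal budget is at most $C$ by monotonicity of the spectral radius, and add $E\1=n\pi-M_J'M_J\1$.
The result is safe by Lemma \ref{lem:basic}(i), and each round takes at most $2J$ hops.
Taking $J$ of order $\log r$ gives the ratio $1+O(r^{-2}\log^2r)$ within $r$ hops as $r\to\infty$, with a constant depending only on $\bar\lambda$.
\end{remark}

\section{Examples}\label{sec:examples}
The two examples below prove the lower bounds for local rules.
In both, one source could save protection by relying on the spare baseline of another source that is too far away to be seen.

\begin{example}[Proof of Theorem \ref{thm:lower}(i)]\label{ex:path}
Take $L$ agents and $N=L+1$ sources, with $A=0$ and $x_i=(u_i+u_{i+1})/2$.
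The graph $\mc H$ is a path, and its matrix $\bar H$ satisfies
$$\xi'\bar H\xi=\tfrac12\xi_1^2+\sum_{1<i<N}\xi_i^2+\tfrac12\xi_N^2-\tfrac14\sum_{i=1}^L(\xi_i-\xi_{i+1})^2 .$$
Let
$$\bar d=(\tfrac14,1,\dots,1)',\qquad \bar\nu=(\tfrac12-\sigma,1,\dots,1)',\qquad \sigma=\frac1{4L+2}.$$
The Cauchy-Schwarz inequality gives $\sigma\xi_1^2\le\frac14\sum_i(\xi_i-\xi_{i+1})^2+\frac12\xi_N^2$, that is, $\bar H\preceq[\bar\nu]$.
So $\bar\nu$ is safe for the baseline $\bar d$.
Its budget is $L+\frac12-\sigma$, and
\begin{equation}\label{ratio}
\frac{L+\frac12}{\1'\bar\nu}=1+\frac1{4L(L+1)} .
\end{equation}

Now let $N=2r$, and apply an $r$-local rule to the baseline $(\frac14,1,\dots,1,\frac14)'$.
Safety requires $\1'\nu\ge\1'\bar H\1=L$, so one half of the path spends at least $L/2$.
Reversing the construction if necessary, suppose that it is the half $\{1,\dots,r\}$.
Raise the baseline of source $N$ to $1$, which gives $\bar d$.
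Sources $1,\dots,r$ are at distance at least $r$ from $N$ and still spend at least $L/2$.
The others spend at least their total baseline $r=(L+1)/2$.
The rule thus spends at least $L+\frac12$, and \eqref{ratio} with $L=2r-1$ is the stated lower bound.
The upper bounds are Theorem \ref{thm:upper} and, for $r=1$, Proposition \ref{prop:98}.
\end{example}

\begin{example}[Proof of Theorem \ref{thm:FJ}(i)]\label{ex:cycle}
Let $L=2r-1$, let $P$ be the random walk matrix of a cycle with $n=2L$ nodes, and let $\lambda=\frac12\1$.
Then $H=(I+\Lambda)^{-2}$ with $\Lambda=I-P$, and $n\pi=\1$.
We use $\tau=\frac12$ and baselines in $\{1,2,3\}$, which after normalization become $\tau=1$ and baselines in $\{\frac12,1,\frac32\}$.

The spectrum of $\Lambda$ lies in $[0,2]$, where $1-(1+s)^{-2}\ge\frac49s$ by concavity.
For two antipodal nodes $a$ and $b$, it follows that
$$\xi'(I-H)\xi+\tfrac12\xi_b^2\ \ge\ \tfrac29\sum_{\text{edges }ij}(\xi_i-\xi_j)^2+\tfrac12\xi_b^2\ \ge\ \tfrac4{9L}(\xi_a-\xi_b)^2+\tfrac12\xi_b^2\ \ge\ \sigma\xi_a^2,$$
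where now $\sigma=4/(9L+8)$.
Hence $C\le2L+\frac12-\sigma$ for the baseline $\1-\frac12e_a+\frac12e_b$.

The nodes at distance less than $r$ from $a$, and those at distance less than $r$ from $b$, partition the cycle into two arcs of $L$ nodes.
For the baseline $\1-\frac12e_a-\frac12e_b$, any rule spends at least $\1'H\1=2L$, so one arc, say that of $a$, spends at least $L$.
Raising $d_b$ to $\frac32$ is invisible to that arc and forces the other to spend at least $L+\frac12$.
The resulting ratio is at least
$$1+\frac{\sigma}{2L+\frac12}=1+\frac8{(18r-1)(8r-3)}\ge1+\frac1{18r^2}.$$
\end{example}

\section{Conclusion}
Although the exact low budget solution of \cite{DCF} is global, information from beyond distance $r$ is worth a fraction of order $r^{-2}$ of the total budget in the worst case.
A deterministic central planner limited to $r$ matrix-vector products faces a loss of the same order.

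We have not determined $\Gamma_r$ exactly for $r\ge2$, and our bounds on $\Gamma_r-1$ differ by a factor of up to $64$.
We also do not know whether the logarithm in Remark \ref{rem:log} is necessary.
Objectives such as polarization give matrices with negative entries and are not covered by our arguments.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) For every vector $\xi$,
$$\xi'\big([(Gu)/u]-G\big)\xi=\frac12\sum_{i,j}G_{ij}u_iu_j\Big(\frac{\xi_i}{u_i}-\frac{\xi_j}{u_j}\Big)^2\ge0 .$$

(ii) Problem \eqref{cost} is a strictly feasible semidefinite program.
Its optimality conditions \cite[Section 5.9]{BV} give a matrix $X\succeq0$ such that
$$([\nu^*]-H)X=0,\qquad X_{ii}\le1,\qquad X_{ii}=1\ \text{ whenever }\nu_i^*>d_i .$$
In particular $|X_{ij}|\le1$.
If $\nu_i^*>d_i$, then $\nu_i^*=\sum_jH_{ij}X_{ji}\le(H\1)_i$.

(iii) Let $\delta=\nu-\nu^*$ and $D=[\nu]-H$.
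From $0\preceq D\preceq[\nu]$ we get $D\succeq D[\nu]^{-1}D$.
Moreover $DX=[\delta]X$, and hence $DXD=[\delta]X[\delta]$.
Therefore
$$\sum_iX_{ii}\delta_i=\tr(DX)\ge\tr([\nu]^{-1}DXD)=\sum_iX_{ii}\delta_i^2/\nu_i .$$
If $X_{ii}<1$, then $\nu_i^*=d_i$ and $0\le\delta_i\le\nu_i$.
Thus $(1-X_{ii})\delta_i\ge(1-X_{ii})\delta_i^2/\nu_i$ for all $i$.
Adding these inequalities to the previous one proves the claim.
\end{proof}

The proofs of Theorems \ref{thm:upper} and \ref{thm:FJ}(ii) use two lemmas.
The first describes lines 3, 7, and 8 of the protocol for an arbitrary driving sequence.

\begin{lemma}\label{lem:chain}
Let $G$ be a symmetric nonnegative matrix with $0\preceq G\preceq[b]$.
Let $q_1,\dots,q_N$ be positive numbers and let $a_0,\dots,a_N\in[0,1]^m$.
Starting from $Q_0=\frac12\1$ and $y_0=Q_0^{1/2}$, define
$$u_s=(y_{s-1}^2+q_sa_{s-1})^{1/2},\qquad y_s=u_s+\frac{q_s(a_s-a_{s-1})}{2u_s},\qquad Q_s=Q_{s-1}+q_sa_s .$$
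Then all the vectors $u_s$ are positive, and
$$\sum_{s=1}^Nq_s\Big(\frac{Gu_s}{u_s}\Big)'a_s\le b'\Big(\tfrac12\1+\sum_{s=1}^Nq_sa_s+\sum_{s=1}^N\frac{q_s^2(a_s-a_{s-1})^2}{4Q_{s-1}}\Big).$$
\end{lemma}
\begin{proof}
The definitions give the identities
\begin{equation}\label{identities}
2y_su_s-u_s^2=y_{s-1}^2+q_sa_s,\qquad y_s^2=y_{s-1}^2+q_sa_s+\frac{q_s^2(a_s-a_{s-1})^2}{4u_s^2}.
\end{equation}
By induction, the second one yields $u_s^2\ge y_{s-1}^2\ge Q_{s-1}>0$.
Put $\ell=(Gu_s)/u_s$.
Using $G\succeq0$, the first identity, and Lemma \ref{lem:basic}(i), in this order, we obtain
$$y_s'Gy_s\ge2y_s'Gu_s-u_s'Gu_s=\ell'(y_{s-1}^2+q_sa_s)\ge y_{s-1}'Gy_{s-1}+q_s\ell'a_s .$$
Summing over $s$ bounds the left-hand side of the claim by $y_N'Gy_N\le b'(y_N^2)$.
Since $b\ge0$, it remains to sum the second identity in \eqref{identities} and use $u_s^2\ge Q_{s-1}$.
\end{proof}

The second lemma is a standard estimate for regularized leaders \cite{McM}.

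\begin{lemma}\label{lem:leader}
Let $S_0=0,S_1,\dots,S_r$ be real numbers, let $\gamma_0,\dots,\gamma_r>0$, and let $v_t=\clip\big(\frac12+\frac{S_t}{2\gamma_t}\big)$.
Then
$$(S_r)_+\le\frac{\gamma_0}4+\sum_{t=1}^r\Big((S_t-S_{t-1})v_t-\gamma_{t-1}(v_t-v_{t-1})^2+\big((\gamma_t-\gamma_{t-1})v_t\big)_+\Big).$$
\end{lemma}
\begin{proof}
The point $v_t$ maximizes $f_t(v)=S_tv+\gamma_tv(1-v)$ on $[0,1]$.
By strong concavity, $f_{t-1}(v_t)\le f_{t-1}(v_{t-1})-\gamma_{t-1}(v_t-v_{t-1})^2$.
Also, $f_t(v_t)-f_{t-1}(v_t)=(S_t-S_{t-1})v_t+(\gamma_t-\gamma_{t-1})v_t(1-v_t)$.
Sum over $t$, and use $f_0(v_0)=\gamma_0/4$ and $f_r(v_r)\ge\max(f_r(0),f_r(1))=(S_r)_+$.
\end{proof}

We shall control the last term by the following inequality.
If $p,\hat p,Q>0$, $v\ge0$, and $\hat Q=Q+pv$, then
\begin{equation}\label{drift}
\Big(\frac{\hat p^2}{4\hat Q}-\frac{p^2}{4Q}\Big)v=\frac1{4p}\Big(\hat p^2+p^2-\hat p^2\frac Q{\hat Q}-p^2\frac{\hat Q}Q\Big)\le\frac{(\hat p-p)^2}{4p}.
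\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $\nu^{(r)}=\max(d,\sum_tp_t\ell_t/T_r)$ and $H\preceq[\ell_t]$ for all $t$, so $\nu^{(r)}$ is safe.
Since $u_1$ does not depend on the instance, induction shows that the variables of source $i$ in round $t$ depend only on data at distance less than $t$ from $i$.
The protocol is therefore an $r$-local rule.

Put $\gamma_t=p_{t+1}^2w/(4Q_t)$.
Apply Lemma \ref{lem:chain} with $G=H$, $b=\nu^*$, $q_t=p_t$, and $a_t=v_t$, and subtract $d'\sum_tp_tv_t$ from both sides.
As $d\le\nu^*\le w$ and $\sum_tp_tv_t\le T_r\1$, this gives
\begin{equation}\label{first}
\sum_{t=1}^r(S_t-S_{t-1})'v_t\le T_r\1'(\nu^*-d)+\tfrac12\1'w+\sum_{t=1}^r\gamma_{t-1}'(v_t-v_{t-1})^2 .
\end{equation}
Line 6 says that $v_t=\clip(\frac12\1+S_t/(2\gamma_t))$, so Lemma \ref{lem:leader} applies to each entry.
Here $\gamma_0=2w$, and \eqref{drift} gives
$$(\gamma_t-\gamma_{t-1})v_t\le\frac{(p_{t+1}-p_t)^2}{4p_t}\,w=\Big(1+\frac1t\Big)w .$$
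Sum Lemma \ref{lem:leader} over the sources and insert \eqref{first}.
The quadratic terms cancel, and we are left with
$$T_r\,(\1'\nu^{(r)}-C)\le\Big(1+r+\sum_{t=1}^r\frac1t\Big)\1'w .$$
Since $\sum_{t\le r}(\frac1t-\frac16)\le\sum_{t\le5}(\frac1t-\frac16)<\frac32$, the factor in parentheses is at most $\frac76(r+3)$.
Moreover $T_r\ge r^2(r+3)/3$.
By Proposition \ref{prop:98},
$$\1'\nu^{(r)}-C\le\frac7{2r^2}\,\1'w\le\frac{63}{16r^2}\,C\le\frac4{r^2}\,C .$$

Finally, write $\1'\nu^{(r)}=(1+\varepsilon)C$.
Lemma \ref{lem:basic}(iii) and the Cauchy-Schwarz inequality give $\|\nu^{(r)}-\nu^*\|_1^2\le\varepsilon(1+\varepsilon)C^2$.
For $r\ge2$ we have $\varepsilon(1+\varepsilon)\le8/r^2$.
For $r=1$ we have $\nu^{(1)}=w$ and $\varepsilon\le1/8$.
In both cases $\|\nu^{(r)}-\nu^*\|_1\le3C/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Take $\bar H$, $\bar d$, and $\bar\nu$ from Example \ref{ex:path}, with $N=2r+2$ and $L=2r+1$, and let $\bar B$ be the input matrix of that example.
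Let $k$ be a large integer and $m=Nk$.
We shall construct a nonnegative $m\times N$ matrix $Z$, with columns $z^1,\dots,z^N$, such that $Z\1=\1$ and $Z'\1=k\1$.
The instance is
$$H=k^{-1}Z\bar HZ',\qquad d=Z\bar d,$$
and is realized by $A=0$ and $B=k^{-1/2}\bar BZ'$.
For every $\xi$,
$$\xi'H\xi\le k^{-1}\sum_j\bar\nu_j(\xi'z^j)^2\le\sum_j\bar\nu_j\,(\xi^2)'z^j=\xi'[Z\bar\nu]\xi .$$
Thus $Z\bar\nu$ is safe and $C\le k\1'\bar\nu$.

Let $z^1$ and $z^N$ be the indicators of two disjoint sets of size $k$.
This fixes $d=\1-\frac34z^1$.
On receiving the query $q_t$, we choose first $z^{t+1}$ and then $z^{N-t}$, each in the following way.
Let $R$ be $\1$ minus the sum of the columns already chosen, and let $J$ be the number of columns not yet chosen.
The new column is a vertex of the polytope
$$\{z:\ 0\le z\le R,\quad q'z=q'R/J\ \text{ for }q=\1,q_1,\dots,q_t\},$$
which contains $R/J$.
When $J>1$, this choice leaves the ratios $q'R/J$ unchanged.
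When $J=1$, it forces $z=R$.
After $r$ queries, $Z$ is therefore complete and has the required row and column sums.

By construction, $q_t'z^j$ takes a common value $\mu_t$ for $t+1\le j\le N-t$, so $Z'q_t$ is known at step $t$.
The entries of $\bar HZ'q_t$ with $t+2\le j\le N-t-1$ also equal $\mu_t$.
Hence $Hq_t$ depends on the columns chosen after step $t$ only through their sum, which is known.
Each query can thus be answered consistently with the final matrix $H$.

Each chosen vertex has at most $r+1$ coordinates strictly between their bounds.
Consequently, all but at most $N(r+1)$ rows of $Z$ are coordinate vectors.
Let $\chi$ be the indicator of the support of $z^1+\dots+z^{r+1}$.
At least $(k-N)(r+1)$ sources lie outside this support, and each of them has baseline $1$.

Let $e=e_{r+1}-e_{r+2}$ and $\tilde H=k^{-1}Z(\bar H+\frac14ee')Z'$.
This is also an admissible matrix: it arises by replacing the middle agent of the path with two agents, each listening with weight $1/\sqrt2$ to one of the two middle sources.
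Since $e'Z'q_t=0$ for all $t$, the matrices $H$ and $\tilde H$ give the same answers.
The output $\nu$ must therefore be safe for $\tilde H$ as well.
The matrix $\bar H+\frac14ee'$ is nonnegative, the entries of its leading block of order $r+1$ sum to $L/2$, and $\chi'z^j=k$ for $j\le r+1$.
It follows that $\chi'\nu\ge\chi'\tilde H\chi\ge kL/2$.
Altogether,
$$\1'\nu\ge kL/2+(k-N)(r+1)=k(L+\tfrac12)-N(r+1).$$
Letting $k\to\infty$ and using \eqref{ratio} with $L=2r+1$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:FJ}(ii)]
Since $H\preceq[H\1]\preceq KI$, the baseline itself is safe when $\tau\ge K$, and the rule returns it.
Otherwise, after normalizing to $\tau=1$, we have $\nu^*\le w\le K^2\1$ and $C\ge n$.
We construct, for every $r\ge1$, a socially $2r$-local rule whose budget exceeds $C$ by $O(n/r^2)$.

\emph{Decomposition by range.}
Write $H=\sum_{k\ge1}H_k$, where
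$$H_k=\sum_{a+b=k-1}B(A')^aA^bB .$$
Each $H_k$ is symmetric and nonnegative.
Its $i$-th row is supported on, and determined by the data of, the agents at distance less than $k$ from $i$.
Put
$$\theta=1-\frac{(1-\bar\lambda)^2}{K^2},\qquad\beta_k=K^2k\theta^{k-1},\qquad\kappa_0=\sum_{k\ge1}k^6\beta_k<\infty .$$
We claim that, for every positive vector $u$,
\begin{equation}\label{tail}
Hu\le K^2u\quad\Longrightarrow\quad H_ku\le\beta_ku\ \text{ for all }k .
\end{equation}
Let $x=Mu$ and $z=(I-A')^{-1}x$.
Then $(1-\bar\lambda)z\le Bz=Hu\le K^2u$, so that
$$z\ge x\ge Bu\ge(1-\bar\lambda)u\ge(1-\theta)z .$$
Hence $Ax=x-Bu\le\theta x$ and $A'z=z-x\le\theta z$.
It follows that $B(A')^aA^bBu\le\theta^bB(A')^ax\le\theta^{a+b}Bz\le\theta^{a+b}K^2u$, which proves \eqref{tail}.

Taking $u=\1$ in \eqref{tail} gives $-\beta_kI\preceq H_k\preceq\beta_kI$.
Thus $G_k=H_k+\beta_kI$ is nonnegative and positive semidefinite.
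The Perron-Frobenius theorem, applied to each irreducible block of $[\nu^*]^{-1}H$, gives a positive $u^*$ with $Hu^*\le\nu^*u^*$.
Let $b_k=(G_ku^*)/u^*$ and $\beta=\sum_{k\le r}\beta_k$.
By Lemma \ref{lem:basic}(i) and \eqref{tail},
\begin{equation}\label{bk}
G_k\preceq[b_k],\qquad b_k\le2\beta_k\1,\qquad\sum_{k\le r}b_k\le\nu^*+\beta\1 .
\end{equation}

\emph{The delayed protocol.}
Let $k$ range over $1,\dots,r$.
Set $S_0=0$ and, for $t\le0$, $v_t=Q_{k,t}=y_{k,t}^2=\frac12\1$.
For $t=1,\dots,r$, define
\begin{gather*}
u_{k,t}=(y_{k,t-k}^2+p_tv_{t-k})^{1/2},\qquad\ell_t=\sum_{k\le r}\frac{H_ku_{k,t}}{u_{k,t}},\qquad S_t=S_{t-1}+p_t(\ell_t-d),\\
Q_{k,t}=Q_{k,t-k}+p_tv_t,\qquad y_{k,t}=u_{k,t}+\frac{p_t(v_t-v_{t-k})}{2u_{k,t}} .
\end{gather*}
Here each entry of $v_t$ is the least solution of $v_t=\clip(\frac12\1+S_t/(2\gamma_t))$, where, for $t\ge0$,
$$\gamma_t=\sum_{k\le r}2k\beta_k\sum_{s=t-k+1}^tg_{k,s},\qquad g_{k,s}=\frac{p_{s+k}^2}{4Q_{k,s}} .$$
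A solution exists because each entry of $\gamma_t$ is a positive continuous function of the corresponding entry of $v_t\in[0,1]^n$.
The output is
$$\nu=d+\frac{(S_r)_+}{T_r}+\sum_{k>r}\beta_k\1 .$$
It is safe, since $\sum_{k\le r}H_k\preceq[\ell_t]$ and $H_k\preceq\beta_kI$.

By induction, the variables of an agent at time $t$ depend only on data at distance less than $r+t$.
Indeed, $u_{k,t}$ is independent of the instance when $t\le k$, and is otherwise determined at time $t-k$, while a product with $H_k$ adds fewer than $k\le r$ hops.
The rule is thus socially $2r$-local.

\emph{The budget.}
For each $k\le r$, apply Lemma \ref{lem:chain} to $G_k$ and $b_k$ along each of the $k$ residue classes of $t$ modulo $k$, and add the results:
$$\sum_{t=1}^rp_t\Big(\frac{G_ku_{k,t}}{u_{k,t}}\Big)'v_t\le b_k'\Big(\frac k2\1+\sum_{t=1}^rp_tv_t+\sum_{t=1}^rg_{k,t-k}(v_t-v_{t-k})^2\Big).$$
By the Cauchy-Schwarz inequality, $(v_t-v_{t-k})^2\le k\sum_{s=t-k+1}^t(v_s-v_{s-1})^2$.
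The increment with index $s\ge1$ is then multiplied only by terms among $g_{k,s-k},\dots,g_{k,s-1}$, which are those appearing in $\gamma_{s-1}$.
The increments with $s\le0$ vanish.
Summing over $k$, using \eqref{bk}, and subtracting $(d+\beta\1)'\sum_tp_tv_t$, we obtain
\begin{equation}\label{second}
\sum_{t=1}^r(S_t-S_{t-1})'v_t\le T_r\1'(\nu^*-d)+n\kappa_0+\sum_{t=1}^r\gamma_{t-1}'(v_t-v_{t-1})^2 .
\end{equation}
Since $p_k\le2k^2$, we have $\gamma_0\le\sum_kk^2\beta_kp_k^2\1\le4\kappa_0\1$.
Since $p_{t+k}-p_t\le2k^2(t+1)$, inequality \eqref{drift} gives
$$(\gamma_t-\gamma_{t-1})v_t=\sum_{k\le r}2k\beta_k(g_{k,t}-g_{k,t-k})v_t\le\sum_{k\le r}2k\beta_k\cdot2k^4\,\1\le4\kappa_0\1 .$$
Lemma \ref{lem:leader} and \eqref{second} now yield
$$\1'\nu-C\le n\kappa_0\frac{4r+2}{T_r}+n\sum_{k>r}\beta_k\le\frac{13\kappa_0}{r^2}\,n\le\frac{13\kappa_0}{r^2}\,C .$$
For a prescribed radius $r\ge2$, use this rule with $\lfloor r/2\rfloor\ge r/3$ in place of $r$.
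The claim follows with $\kappa=117\kappa_0$.
\end{proof}

\end{document}
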